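# Stopping Rules for k-of-N Policy Optimization with CFR-BR

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Bowling compute k-of-N robust policies by running chance-sampled CFR-BR and returning the current policy. Their guarantee calls for a uniformly random stopping iteration, but in practice they stop when convenient. We study how much randomness is needed. For all $k<N$ and any prescribed iteration, however late, we construct a three-state problem on which that iteration's policy is suboptimal with probability at least $0.9$, by an amount independent of the iteration. More generally, let $\Delta$ be the reward range, $k\le N/2$, and $\epsilon/\Delta$ small. For any prescribed window of $\Theta(|S||A|\Delta^2/\epsilon^2)$ iterations, a one-step problem with uncertain rewards and start state makes each policy in the window $\epsilon$-suboptimal with probability at least $0.9$. Conversely, with horizon $H$ and $|\mathcal I_1|$ information sets, an infinite run contains $O(H^3|\mathcal I_1||A|\Delta^2/\epsilon^2)$ such policies in expectation. Hence the factor $|\mathcal I_1|^2/p^3$ in Chen and Bowling's iteration bound, where $p$ is the failure probability, can be replaced by $H|\mathcal I_1|/p$. In the one-step regime above, with $p\le0.4$, no stopping rule independent of the run improves on this by more than a constant factor.

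## 1 Introduction

A policy computed from an uncertain model should perform acceptably even when the model turns out to be unfavorable. Chen and Bowling [4] formalize this with the k-of-N objective, which scores a policy on the worst $k$ of $N$ MDPs drawn from a prior. They optimize it with CFR-BR [7], in which a regret minimizer plays against a best-responding adversary. The method needs only samples from the prior, and it returns its current policy without any averaging.

The price is a random stopping time. Theorem 2 of [4] gives an $\epsilon$-optimal policy with probability $1-p$ if the stopping iteration is uniform on $\{1,\dots,T\}$, where

$$T=\Theta\!\left(\frac{H^2\Delta^2|\mathcal I_1|^2|A|}{p^3\epsilon^2}\right).\tag{1}$$

Both [4] and [7] then treat a convenient stopping time as random enough. This leaves open whether the randomness is an artifact of the analysis, how much of it is enough, and how far (1) can be reduced.

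In this paper we address these questions by studying the *bad* iterations, those whose policy is more than $\epsilon$ from optimal. We first bound their expected number over an infinite run (Theorem 1). Our main result is a construction that places a long window of bad iterations anywhere in the run, despite the sampling noise (Theorem 2). For $k\le N/2$ and small $\epsilon$, the two bounds match up to an absolute constant at horizon one, and up to a constant depending on $H$ and $|A|$ at other horizons. Within those factors they determine the best possible form of (1), and the worst-case failure probability of every unimodal stopping distribution (Theorem 3).

Our lower bounds concern the current policy of this algorithm. They do not apply to methods that average policies or test them before returning one.

## 2 Background

We first specify the algorithm and then review earlier work.

### 2.1 CFR-BR for k-of-N Objectives

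An **uncertain MDP** is a prior over MDPs with common states $S$, actions $A$ and number of decisions $H$. Rewards lie in $[-\Delta/2,\Delta/2]$. We count the initial state distribution as part of the transition model. Let $V^\pi_M$ be the expected total reward of policy $\pi$ in MDP $M$. The **k-of-N objective** $J(\pi)$ is the expected mean of the $k$ smallest values of $V^\pi_M$ among $N$ independent draws of $M$.

A policy assigns an action distribution $\pi(I)$ to each information set $I\in\mathcal I_1$. The probability that $\pi$ reaches $I$ in $M$ factors as $w^\pi(I)\chi_M(I)$, with both factors in $[0,1]$:

- Under transition and reward uncertainty, $I$ is a history. Then $w^\pi(I)$ is the product of its action probabilities and $\chi_M(I)$ is the product of its initial and transition probabilities.
- Under reward uncertainty alone, $I$ is a state and a time. Then $w^\pi(I)$ is the probability of reaching $I$, and we set $\chi_M(I)=1$. The usual counterfactual weight at a reachable $I$ is a positive constant, so this choice does not affect the algorithm.

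In both cases $\sum_I w^\pi(I)\chi_M(I)=H$. Let $q^\pi_M(I,a)$ be the expected remaining reward from taking $a$ at $I$ and following $\pi$ afterwards.

**Chance-sampled CFR-BR** keeps regret vectors $C_t(I)\in\mathbb R^A$, starting from $C_1(I)=0$. Iteration $t$ has three steps.

1. Let $\pi_t(I)$ be proportional to the positive part $C_t(I)^+$, or uniform if that is zero. This is regret matching [6].
2. Draw $N$ MDPs, keep the $k$ worst for $\pi_t$, and choose $M_t$ uniformly among those. Ties may be broken by any rule.
3. Set $C_{t+1}(I)=C_t(I)+r_t(I)$, where
$$r_t(I,a)=\chi_{M_t}(I)\Big(q^{\pi_t}_{M_t}(I,a)-\big\langle\pi_t(I),q^{\pi_t}_{M_t}(I,\cdot)\big\rangle\Big).$$

Write $e_t=\max_\pi J(\pi)-J(\pi_t)$. Let $\mathbb E_t$ and $\mathbb P_t$ condition on everything before the draws of iteration $t$. For any policy $\pi$ determined by that past,

$$\mathbb E_t\,V^\pi_{M_t}\ge J(\pi),\quad\text{with equality for }\pi=\pi_t.\tag{2}$$

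We also use the performance difference identity [8], which underlies counterfactual regret minimization [13]. For every $\pi$,

$$V^\pi_{M_t}-V^{\pi_t}_{M_t}=\sum_I w^\pi(I)\,\langle\pi(I),r_t(I)\rangle.\tag{3}$$

### 2.2 Earlier Work on the Current Policy

**Play Against a Best Response.** Johanson et al. [7] proved the random-iterate guarantee behind (1). Waugh and Bagnell [12] also study the current policy against a best response. Lockhart et al. [9] give a guarantee for the best iterate of CFR-BR, which can be identified when best responses are computed exactly. These guarantees rest on the average error, and so allow the number of bad iterations to grow like $\sqrt T$.

**Lower Bounds in Self-Play.** Cai et al. [2] rule out game-independent last-iterate rates for a class of optimistic algorithms that do not forget the past. In [3] they separate best-, random- and last-iterate convergence. Anagnostides et al. [1] slow regret matching in potential games by making a good action's regret very negative, and [14] considers the error at a prescribed round in such games. Our construction also uses negative regret as a delay. The additional difficulty here is that the opponent is a sampled best response, whose noise must not disturb the timing of an arbitrarily long delay.

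**Techniques.** Comparing an iterate with earlier iterates is standard for stochastic gradient methods [10]. Monotonicity of the regret norm is used for regret matching$^+$ in [1]. Our exponential potentials are a form of drift analysis [5]. Encoding an MDP's identity in its state sequence, as we do for longer horizons, appears in a sample-complexity lower bound of Tamar et al. [11].

## 3 Counting Bad Iterations

We begin with three facts about one information set, which we omit from the notation. Norms are Euclidean, and $Z_t=\|C_t^+\|$.

**Lemma 1.**

*(a) $0\le Z_{t+1}^2-Z_t^2\le\|r_t\|^2$.*

*(b) If $s<u$, then $\langle\pi_s,C_u-C_s\rangle\le Z_u-Z_s$.*

*(c) For any weights $w_1,\dots,w_n\in[0,1]$, we have $\sum_t w_t(Z_{t+1}-Z_t)\le\big(\sum_t w_t\|r_t\|^2\big)^{1/2}$.*

*Proof.* Since $\langle\pi_t,r_t\rangle=0$, we have $Z_{t+1}^2\le\|C_t^++r_t\|^2=Z_t^2+\|r_t\|^2$.

If $Z_s>0$, then $\langle\pi_s,C_s\rangle=\|\pi_s\|Z_s$ and $\langle\pi_s,C_u\rangle\le\|\pi_s\|Z_u$. Thus
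$$\langle\pi_s,C_u-C_s\rangle\le\|\pi_s\|(Z_u-Z_s).$$
The left side is zero for $u=s+1$, so $Z$ is non-decreasing. This completes (a), and gives (b) because $\|\pi_s\|\le1$. If $Z_s=0$, then $\pi_1,\dots,\pi_s$ are all uniform, so $\langle\pi_s,C_s\rangle=0$ and (b) again holds.

For (c), let $F_t=\sum_{i<t}w_i(Z_{i+1}-Z_i)\le Z_t$. Then
$$F_{t+1}^2-F_t^2=w_t(Z_{t+1}-Z_t)(F_{t+1}+F_t)\le w_t(Z_{t+1}^2-Z_t^2).$$
Sum over $t$ and apply (a). $\square$

Parts (b) and (c) let us charge regret to the bad iterations alone, however far apart they are.

**Theorem 1.** *For every uncertain MDP, all $1\le k\le N$ and every $\epsilon>0$,*
$$\sum_{t=1}^\infty\mathbb P(e_t>\epsilon)\le L^+:=\frac{32H^3|\mathcal I_1||A|\Delta^2}{\epsilon^2}.$$

*Proof.* Fix $n$. For $\lambda>0$, let $\mathcal B=\{t\le n:e_t>\lambda\}$ and $\beta(\lambda)=\mathbb E|\mathcal B|$. For $t\in\mathcal B$, let $\hat\pi_t$ be the most recent iterate with error at most $\lambda$, or a fixed optimal policy if there is none. The event $t\in\mathcal B$ and the policy $\hat\pi_t$ are both determined before $M_t$ is drawn. By (2),

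$$\lambda\beta(2\lambda)\le\mathbb E\sum_{t\in\mathcal B}(e_t-\lambda)\le\mathbb E\sum_{t\in\mathcal B}\big(V^{\hat\pi_t}_{M_t}-V^{\pi_t}_{M_t}\big).\tag{4}$$

Consider a maximal run $\{s+1,\dots,u-1\}$ of consecutive elements of $\mathcal B$. If $s\ge1$, add $s$ to the run and put $\hat\pi_s=\pi_s$, which adds a zero term to the last sum. By (3) and Lemma 1(b), the run contributes at most
$$\sum_Iw^{\pi_s}(I)\big(Z_u(I)-Z_s(I)\big).$$
A run with $s=0$ obeys the corresponding bound for the optimal policy and $Z_u-Z_1$, because $C_1=0$.

The extended runs are disjoint, and their union $\mathcal B'$ has at most $2|\mathcal B|$ elements. Also $\|r_t(I)\|^2\le|A|H^2\Delta^2\chi_{M_t}(I)$. By Lemma 1(c) and Cauchy–Schwarz, the last sum in (4) is at most

$$
\begin{aligned}
\sum_I\sum_{t\in\mathcal B'}w^{\hat\pi_t}(I)\big(Z_{t+1}(I)-Z_t(I)\big)
&\le H\Delta\sqrt{|A|}\sum_I\Big(\sum_{t\in\mathcal B'}w^{\hat\pi_t}(I)\chi_{M_t}(I)\Big)^{1/2}\\
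&\le K\sqrt{|\mathcal B|},
\end{aligned}
$$

where $K^2=2H^3|\mathcal I_1||A|\Delta^2$. Jensen's inequality gives $\lambda\beta(2\lambda)\le K\sqrt{\beta(\lambda)}$.

Let $\Gamma=\sup_\lambda\lambda^2\beta(\lambda)$, which is at most $nH^2\Delta^2$. We have shown that $(2\lambda)^2\beta(2\lambda)\le4K\sqrt\Gamma$ for every $\lambda$, so $\Gamma\le16K^2$. Let $n\to\infty$. $\square$

By the Borel–Cantelli lemma, any one problem almost surely has only finitely many bad iterations. An example that fails at a prescribed late iteration must therefore depend on that iteration.

## 4 Placing Bad Iterations

For $k<N$, let $\rho=\min\{k,N-k\}/k$. Note that $\rho=1$ when $k\le N/2$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1\le k<N$, $H\ge1$, $|S|\ge2H+1$, $|A|\ge3$ and $0<\epsilon\le c\rho\Delta$, and put*
$$L^-:=c\rho\left(\frac{|S|}{4H}\right)^{H}\frac{|A|\Delta^2}{\epsilon^2}.$$
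*For every integer $T_0\ge1$ there is an uncertain MDP of this size, with transition and reward uncertainty, such that under any tie-breaking rule*
$$\mathbb P(e_\tau>\epsilon)\ge0.9\qquad\text{for each integer }\tau\in[T_0,T_0+L^-].$$
*When $H=1$ and $|S|=3$, only the rewards are uncertain.*

The construction uses *gamble* states, each with one safe action and many copies of a risky action. The adversary first selects MDPs in which the risky action loses, so its regret becomes very negative. It then selects MDPs in which the risky action wins, so the regret returns to zero near iteration $T_0$. The positive part of the regret vector barely grows in between. At $T_0$ the policy is therefore still as sensitive to one sample as it was early in the run.

Left uncontrolled, sampling noise would blur the return time by an amount growing like $\sqrt{T_0}$. We prevent this with a *counter* state for each gamble and one *clock* state. Tiny changes in their policies record the gamble's winnings and the elapsed time. These changes decide the adversary's ranking, so the adversary itself corrects any departure from the schedule.

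### 4.1 The Construction

Until Section 4.4 we take $H=1$ and $\Delta=6$, use $m$ gambles, and abbreviate $|A|$ to $A$. Let $\eta=10^{-3}$, assume $\epsilon\le\eta^{10}\rho$, and set

$$\gamma=\frac{\eta^2\rho}{2m},\qquad v=\frac{\eta\gamma}{3},\qquad g=\frac{\eta^7\rho A}{\epsilon}\ge\frac A{\eta^3},\qquad x_0=\frac{\eta^3A}{g}\le\eta^6,$$

$$L=\frac{\eta g^2}{16A\gamma}=\frac{\eta^{13}\rho mA}{8\epsilon^2},\qquad t_0=T_0-2\lceil1/v\rceil.$$

Since $2\lceil1/v\rceil\le12/(\eta\gamma)\le L$, every $\tau\in[T_0,T_0+L]$ satisfies $\tau-t_0\le2L$. Choose an integer $T\ge\max\{T_0+L,|t_0|,1/x_0\}$. We consider only iterations $t\le T$. Finally, set

$$\delta=\frac{1}{1000T^3},\qquad b=\frac{A-2}{2A}\in\Big[\frac16,\frac12\Big),\qquad\theta=\frac{\delta^2}{b}\,v(t_0-1).$$

There are $2m+1$ states: gambles $1,\dots,m$, counters $1,\dots,m$, and the clock. For each $j\le m$ and each real $\sigma$ with $1\le|\sigma|\le2$, the MDP $M_{j,\sigma}$ starts in gamble $j$, counter $j$ or the clock with equal probability. Its rewards at those states are as follows, and its other rewards are zero.

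| State | Action 1 | Action 2 | Each other action |
|---|---|---|---|
| gamble $j$ | $\theta\sigma$ | $(1+\theta)\sigma$ | $(1+\theta)\sigma$ |
| counter $j$ | $\delta\sigma$ | $-\delta\sigma$ | $-1/2$ |
| clock | $\delta(T-v\sigma/T)$ | $-\delta(T-v\sigma/T)$ | $-1/2$ |

There is also a neutral MDP $M_0$ with the same initial distribution as $M_{1,\sigma}$. Its clock rewards are those of the table with $\sigma=0$, and all its other rewards are zero. Every reward lies in $[-3,3]$.

For each $j$, the prior spreads mass $\gamma k/N$ uniformly over the $M_{j,\sigma}$ with $\sigma\in[1,2]$, and mass $\eta\gamma k/N$ uniformly over those with $\sigma\in[-2,-1]$. The remaining mass is on $M_0$.

Gamble and counter $j$ are **used** at iteration $t$ if $M_t=M_{j,\sigma}$ for some $\sigma$. In that case put $\sigma_t^j=\sigma$, and otherwise put $\sigma^j_t=0$. They are **fresh** at $t$ if they were not used before $t$. The clock is used at every iteration. Let $x_t^j$ be the probability that $\pi_t$ takes a risky action, meaning any action but the first, at gamble $j$. Define

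$$W_t^j=\sum_{s<t}\sigma_s^j,\qquad X_t^j=W_t^j-v(t-t_0).$$

Thus $X_t^j$ measures how far the winnings are ahead of schedule. We multiply all regrets by 3 to remove the start probability, which does not change the policies.

### 4.2 The Adversary's Choices

We first show that a single number determines how the MDPs of gamble $j$ compare with $M_0$.

**Lemma 2.** *For each $j$ and $t\le T$ there is a number $y^j_t$, determined by the past, with the following properties.*

*(a) $3\big(V^{\pi_t}_{M_{j,\sigma}}-V^{\pi_t}_{M_0}\big)=\sigma y_t^j-b\,\mathbf 1[j\text{ is fresh}]$, and this has the same sign as $\sigma y^j_t$.*

*(b) $y_t^j=x_t^j+(\delta^2/b)(X_t^j+\xi)$ for some $|\xi|\le1/2$. In particular, $|y_t^j-x_t^j|\le x_0/2$.*

*(c) If $t<T$ and $j$ is not used at $t$, then $y^j_{t+1}<y^j_t$.*

*Moreover, $\max_\pi J(\pi)\ge V^{\pi_t}_{M_0}$.*

*Proof.* When a counter or the clock is used, its rewards have the form $(\delta f,-\delta f,-\frac12,\dots,-\frac12)$ with $|f|\le2T$. Let $D$ be the sum of its earlier inputs $f$. Let $d$ be the probability of its first action minus that of its second.

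Before the first use, $d=0$ and the uniform policy has expected reward $-b$ under such rewards. The first use gives regrets $b\pm\delta f$ to the first two actions and negative regrets to the rest.

We claim that from then on the first two regrets are $B\pm\delta D>0$, where $|B-b|\le2\delta T^2$, and that the rest are negative. While this holds, $d=\delta D/B$ and the expected reward is $\delta fd$. Another use changes $B$ by $-\delta fd$ and lowers the remaining regrets. Since $\delta|D|\le2\delta T^2\le0.002$, the claim follows by induction. In particular $B>1/7$, so $|b/B-1|\le0.014/T$.

Write $d_j$ for counter $j$ and $d_*$ for the clock, and define
$$y_t^j=x_t^j+\theta+\delta d_j-\delta vd_*/T.$$
The identity in (a) follows from the table.

At counter $j$ we have $D=W_t^j$, with $|W_t^j|\le2T$. At the clock,
$$vD/T=v(t-1)-(v/T)^2\sum_iW_t^i,$$
which is within $0.01$ of $v(t-1)$. Substituting gives (b) with $|\xi|\le0.028+0.014+0.01$. The second claim in (b) follows from $|X_t^j|\le3T$ and $T\ge1/x_0$. If $j$ is fresh, then $x^j_t\ge2/3$, so $y_t^j>b$. This proves the sign claim in (a).

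The clock's inputs are positive, so its $D$ strictly increases and its $B$ does not increase. Hence $d_*$ strictly increases, which gives (c).

For the last claim, keep $\pi_t$ at the clock and play safely at every gamble. At each counter, mix the first two actions so that $d_j=vd_*/T-\theta/\delta\in[-1,1]$. This policy has value $V^{\pi_t}_{M_0}$ in every MDP of the prior. $\square$

From now on we fix $j$ and drop the superscript.

**Lemma 3.** *Given the past, the law of $\sigma_t$ has density at most $\gamma$ on $[1,2]$ and at most $\eta\gamma$ on $[-2,-1]$. Furthermore:*

*(a) If $y_t>0$, then $\mathbb P_t(\sigma_t<0)\ge(1-\eta^2)\eta\gamma$ and $\mathbb P_t(\sigma_t>0)\le\eta^2\gamma$.*

*(b) If $y_t<0$, then $\mathbb P_t(\sigma_t>0)\ge(1-\eta^2)\gamma$ and $\mathbb P_t(\sigma_t<0)\le\eta^3\gamma$.*

*Proof.* For a set $\mathcal F$ of MDPs,
$$\mathbb P_t(M_t\in\mathcal F)=\frac1k\sum_{i=1}^N\mathbb P_t(\text{draw }i\text{ lies in }\mathcal F\text{ and is kept}).$$
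This is at most $N/k$ times the prior mass of $\mathcal F$, which gives the density bounds.

Fix a draw, and let $G$ count the other draws that are not $M_0$. Then $G$ is independent of the fixed draw, and $\mathbb EG\le2m\gamma k=\eta^2\min\{k,N-k\}$. A draw strictly worse than $M_0$ is kept whenever $G<k$. A draw strictly better than $M_0$ is kept only if $G\ge N-k$. By Markov's inequality, $G\ge k$ and $G\ge N-k$ each have probability at most $\eta^2$. Now apply Lemma 2(a). $\square$

### 4.3 The Evolution of One Gamble

Let $Q_t$ be the regret of the safe action and $Y_t$ the common regret of the risky actions. Then

$$Y_{t+1}=Y_t+(1-x_t)\sigma_t,\qquad Q_{t+1}=Q_t-x_t\sigma_t,\qquad Y_t-Q_t=W_t.$$

Here $Z_t^2=(Q_t^+)^2+(A-1)(Y_t^+)^2$. A fresh gamble has $Y_t=Q_t=0$ and $x_t=1-1/A$. Its first use makes $Z^2\ge(A-1)/A^2$, and this persists by Lemma 1(a). From then on,

$$x_t=\frac{(A-1)Y_t^+}{Q_t^++(A-1)Y_t^+}.$$

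In particular, $x_t=0$ implies $Y_t\le0<Q_t$.

The next lemma shows that, in the target window, the gamble is unlikely to have large regrets, to be played safely, or to be played almost safely.

**Lemma 4.** *For each integer $\tau\in[T_0,T_0+L]$,*

*(a) $\mathbb P(Z_\tau>g)\le2\eta$;*

*(b) $\mathbb P(x_\tau=0)\le13\eta$;*

*(c) $\mathbb P(0<x_\tau<x_0,\ Z_\tau\le g)\le\eta$.*

*Proof of (a).* If $X_t\ge1$, then $y_t>0$ by Lemma 2(b). Lemma 3 then gives
$$\mathbb E_t2^{\sigma_t}\le1-\tfrac12(1-\eta^2)\eta\gamma+3\eta^2\gamma\le1-v.$$
If $X_t<1$, then $2^{W_t}\le2\cdot2^{v(t-t_0)}$ and $\mathbb E_t2^{\sigma_t}\le1+3\gamma$. In either case,
$$\mathbb E_t2^{W_{t+1}}\le(1-v)2^{W_t}+8\gamma\,2^{v(t-t_0)}.$$
By induction, $\mathbb E2^{W_t}\le(1-v)^{t-1}+(8\gamma/v)2^{v(t-t_0)}$. Since $8\gamma/v<2^{15}$, Markov's inequality yields
$$\mathbb P(W_t>-g-2)\le2^{g+2-v(t-1)}+2^{g+17+v(t-t_0)}.$$
For $h\ge0$, comparison with an integral gives $\sum_{i\ge0}\min\{1,2^{h-vi}\}\le(h+3)/v$. Bounding each term with $t>t_0$ by one, we obtain

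$$\sum_{t<\tau}\mathbb P(W_t>-g-2)\le\frac{2(g+20)}v+2L.\tag{5}$$

If $Z_t\le g$ and $W_t\le-g-2$, then $Y_t\le-2$. In that case $x_t=0$ and $Z_{t+1}=Z_t$. In every case, Lemmas 1(a) and 3 give $\mathbb E_t(Z_{t+1}^2-Z_t^2)\le4A\cdot2\gamma$.

On the event $Z_\tau>g$, the sum $\sum_{t<\tau}(Z_{t+1}^2-Z_t^2)\mathbf 1[Z_t\le g]$ exceeds $g^2$. By Markov's inequality and (5),
$$\mathbb P(Z_\tau>g)\le\frac{8A\gamma}{g^2}\left(\frac{2(g+20)}v+2L\right)\le\frac{96A}{\eta g}+\eta\le2\eta.$$

*Proof of (b).* Let $U_t=\max\{Y_t,X_t\}$. If $U_t\le-1$, then $x_t=0$ and $y_t<0$. Hence $U_{t+1}\ge U_t+\sigma_t-v$, and Lemma 3(b) gives

$$\mathbb E_t2^{v-\sigma_t}\le(1+v)\big(1-\tfrac12(1-\eta^2)\gamma+3\eta^3\gamma\big)\le1-\gamma/3.\tag{6}$$

If $U_t>-1$, we use $U_{t+1}\ge U_t+\min\{\sigma_t,0\}-v$. It shows that $2^{-U_t}<2$ grows in expectation by a factor of at most $(1+v)(1+3\eta\gamma)\le1+\gamma/6$. In either case,
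$$\mathbb E_t2^{-U_{t+1}}\le(1-\gamma/3)2^{-U_t}+\gamma.$$
As $U_1\ge0$, it follows that $\mathbb E2^{-U_t}\le3$ for all $t\le T$.

Now let $\Psi_t=2^{-Y_t}\mathbf 1[x_t=0]$, and consider $t\ge t_1:=\max\{1,t_0+\lceil1/v\rceil\}$.

- If $x_t=0$, then $X_t=Y_t-Q_t-v(t-t_0)\le Y_t-1\le-1$. So $U_t=Y_t$ and $y_t<0$, and (6) applies.
- If $x_t>0$, then $Y_t\ge0$. So $\Psi_{t+1}\le4$, and $\Psi_{t+1}$ can be nonzero only if $\sigma_t<0$.

Therefore $\mathbb E_t\Psi_{t+1}\le(1-\gamma/3)\Psi_t+4\eta\gamma$. If $t_1=1$, then $\Psi_{t_1}=0$. Otherwise $\mathbb E\Psi_{t_1}\le3$ and $\tau-t_1\ge1/v$. In both cases,
$$\mathbb P(x_\tau=0)\le\mathbb E\Psi_\tau\le3e^{-1/\eta}+12\eta\le13\eta.$$

*Proof of (c).* Suppose $Z_t\le g$. We claim that the nonzero values of $\sigma_t$ leading to $0<x_{t+1}<x_0$ lie in an interval of length at most $6\eta^3$.

Put $u=1-x_t$ and $z=Q_t^++(A-1)Y_t^+$, so that $Q_t^+=uz$. Since $Q_{t+1}\le Q_t^++2$, any such value satisfies

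$$0<Y_t+u\sigma_t<\frac{2x_0(Q_t^++2)}{A-1}.\tag{7}$$

The right side is below 1. We may therefore assume $Y_t<3$, which gives $z\le g+3A$.

If $u\ge1/(4A)$, then (7) confines $\sigma_t$ to an interval of length
$$\frac{2x_0(z+2/u)}{A-1}\le\frac{2x_0(g+11A)}{A-1}\le6\eta^3.$$

If $u<1/(4A)$, the gamble is not fresh, $Y_t>0$, and $Q_t^+=(u/x_t)(A-1)Y_t\le Y_t/2$. Then $AY_t^2\ge Z_t^2\ge(A-1)/A^2$, so $Y_t\ge0.8/A$. It follows that $(A-1)(Y_t+u\sigma_t)\ge0.2$, while $2x_0(Q_t^++2)\le7x_0$. This contradicts (7), and the claim is proved.

By the claim and Lemma 3, a use that lands in $(0,x_0)$ has conditional probability at most $6\eta^3\gamma$ whenever $Z_t\le g$.

If $y_t\ne0$, the gamble is used with probability at least $\eta\gamma/2$. If $y_t=0$ and it is not used, then $y_{t+1}\ne0$ by Lemma 2(c). So, given any past, it is used within two iterations with probability at least $\eta\gamma/2$.

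Let $a_t=\mathbb P(0<x_t<x_0,\ Z_t\le g)$. Since $Z$ is non-decreasing,
$$a_{t+2}\le(1-\eta\gamma/2)a_t+12\eta^3\gamma.$$
With $a_1=0$ and $a_2\le6\eta^3\gamma$, this gives $a_t\le24\eta^2\le\eta$. $\square$

### 4.4 Proof of Theorem 2

**One Step.** Fix an integer $\tau\in[T_0,T_0+L]$. Lemma 4 gives $\mathbb P(x_\tau^j<x_0)\le16\eta$ for every $j$. By Markov's inequality, with probability at least $1-32\eta>0.9$, at least half of the gambles have $x^j_\tau\ge x_0$.

By (2) and Lemma 2,
$$e_\tau\ge V^{\pi_\tau}_{M_0}-\mathbb E_\tau V^{\pi_\tau}_{M_\tau}\ge\frac13\sum_j\big(-y_\tau^j\,\mathbb E_\tau\sigma_\tau^j\big).$$
Every term is nonnegative by Lemma 3. A gamble with $x^j_\tau\ge x_0$ has $y_\tau^j\ge x_0/2$ and $\mathbb E_\tau\sigma^j_\tau\le-\eta\gamma/2$. So, with probability at least $0.9$,
$$e_\tau\ge\frac13\cdot\frac m2\cdot\frac{x_0}2\cdot\frac{\eta\gamma}2=\frac{\epsilon}{48\eta}>\epsilon.$$
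When $m=1$, all the MDPs share one initial distribution, so only the rewards are uncertain.

**Longer Horizons.** Let $n=\lfloor(|S|-H)/(H+1)\rfloor$. Then $n\ge1$ and $n\ge|S|/(4H)$. Take $m=n^H$, and index the gambles by $j=(j_1,\dots,j_H)\in\{1,\dots,n\}^H$.

Arrange the states in $H$ layers. Each of the first $H-1$ layers has $n$ code states and one waiting state, all with zero rewards. The last layer has $n$ gambles, $n$ counters and the clock. Any leftover states are unreachable.

Transitions ignore actions. With probability $1/3$, the MDP $M_{j,\sigma}$ passes through the waiting states to the clock. Otherwise it passes through code states $j_1,\dots,j_{H-1}$ and ends at gamble $j_H$ or counter $j_H$ with equal probability. Final rewards and the prior are as before, and $M_0$ has the transitions for $j=(1,\dots,1)$.

Final histories that differ only in their actions receive identical regret updates, and hence have identical policies. The $2m+1$ possible state sequences therefore behave exactly as the states of the one-step problem.

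**Scaling.** Multiplying all rewards by $\Delta/6$ scales $e_t$ and preserves all rankings and regret-matching policies. The theorem follows with $c=\eta^{14}$. $\square$

## 5 Stopping Rules

A **stopping rule** is a distribution $\nu$ on the positive integers. We draw $T^*\sim\nu$ independently of the run and return $\pi_{T^*}$. Let $\operatorname{fail}(\nu)$ be the supremum of $\mathbb P(e_{T^*}>\epsilon)$ over uncertain MDPs of a given size, allowing transition and reward uncertainty. Write $\nu[\ell]$ for the sum of the $\lceil\ell\rceil$ largest point masses of $\nu$. We call $\nu$ **unimodal** if $\nu(t)$ is non-decreasing up to some point and non-increasing after it.

**Theorem 3.** *Let $k,N,H,|S|,|A|$ and $\epsilon$ satisfy the assumptions of Theorem 2.*

*(a) Every rule has $\operatorname{fail}(\nu)\le\nu[L^+]$. The uniform rule on $\lceil L^+/p\rceil$ iterations has $\operatorname{fail}(\nu)\le p$.*

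*(b) Every rule with $\operatorname{fail}(\nu)\le p\le0.4$ has $\mathbb ET^*\ge L^-/(4p)$.*

*(c) Every unimodal rule has $\operatorname{fail}(\nu)\ge0.9\,\nu[L^-]$.*

*In particular, suppose $k\le N/2$ and put $\Lambda=|S|^H|A|\Delta^2/\epsilon^2$. The least expected number of iterations achieving failure probability $p\le0.4$ is $\Theta(\Lambda/p)$, and every unimodal rule has $\operatorname{fail}(\nu)=\Theta(\nu[\Lambda])$. The implied constants are absolute for $H=1$, and otherwise depend only on $H$ and $|A|$.*

*Proof.* The failure probability on a given problem is $\sum_t\nu(t)\mathbb P(e_t>\epsilon)$. The probabilities $\mathbb P(e_t>\epsilon)$ are at most one and sum to at most $L^+$ by Theorem 1. This proves (a).

Let $\ell=\lceil L^-\rceil$. By Theorem 2, every block of $\ell$ consecutive iterations has $\nu$-mass at most $\operatorname{fail}(\nu)/0.9$. If $\nu$ is unimodal, its $\ell$ largest masses can be chosen consecutive, which proves (c).

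For (b), the same observation gives $\mathbb P(T^*>i\ell)\ge1-ip/0.9$. Hence
$$\mathbb ET^*\ge\ell\sum_{i\ge1}\Big(1-\frac{ip}{0.9}\Big)^+\ge\ell\Big(\frac{0.45}p-\frac12\Big)\ge\frac{\ell}{4p}.$$

Finally, $|\mathcal I_1|\le2|S|^H|A|^{H-1}$. For $k\le N/2$ we therefore have $L^-=c(4H)^{-H}\Lambda$ and $L^+\le64H^3|A|^{H-1}\Lambda$. The remaining claims follow because $\nu[i\ell']\le i\,\nu[\ell']$ for every $\ell'>0$ and positive integer $i$. $\square$

Theorem 3 says when a convenient stopping time is random enough. Under the assumptions of its last paragraph, three natural rules behave as follows.

| Stopping iteration | Worst-case failure probability | $T$ needed for small failure probability $p$ |
|---|---|---|
| exactly $T$ | at least $0.9$ | no $T$ suffices |
| $1+\mathrm{Poisson}(T)$ | $\Theta(\min\{1,\Lambda/\sqrt T\})$ | $\Theta(\Lambda^2/p^2)$ |
| uniform on $\{1,\dots,T\}$ | $\Theta(\min\{1,\Lambda/T\})$ | $\Theta(\Lambda/p)$ |

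Shifting a distribution does not change $\nu[\Lambda]$. A fixed warm-up period of any length therefore improves the worst-case failure probability of a unimodal rule by at most a constant factor.

## 6 Conclusion

Among stopping rules independent of the run, randomization is necessary for the guarantee of [4] whenever $k<N$. The iteration bound can be made linear in both $1/p$ and the number of information sets. For one-step problems with $k\le N/2$ and small $\epsilon$ and $p$, it cannot be improved further by more than a constant factor. Our constant $c$ is very small and unoptimized, so the construction makes no prediction about particular experiments such as those in [4].

Three questions remain open. For fixed $H\ge2$, our bounds differ by a factor of order $|A|^{H-1}$. Under reward uncertainty alone, our lower bound does not grow with $|S|$. The construction also relies on stored negative regret, so it does not cover regret matching$^+$.
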